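\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cb}{\overline{\mathbb{C}}_+}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\stack}[2]{\begin{bmatrix}#1\\ #2\end{bmatrix}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{The order of explicit state-delay Nash strategies:\\ lower bound and construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
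In a Linear-Quadratic game with $n$ states and one state delay, suitable cross terms in the performance indices lead to explicit strategies whose kernels are matrix exponentials of order $n$. This work shows that no choice of cross terms makes an order linear in $n$ sufficient in general. Let the players' inputs span $m$ dimensions, $1\le m<n$, and put $M=(n-m)(n-m+1)/2$. For every delay there is a stabilizable plant on which every stabilizing pair of strategies has order at least $M$; for $m=1$ there is an open set of such plants. The bound is exact, since every stabilizable plant is stabilized with order at most $M$. Under a bound on the cross control weights, every stabilizable plant also has a Nash equilibrium of order at most $M+m-1$ for suitably chosen positive indices. In this setting, when two players share one input direction, the worst-case order of each player's strategy is exactly $n(n-1)/2$.
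\end{abstract}

\noindent\textbf{Keywords:} Delay systems $\cdot$ Nash equilibrium $\cdot$ Distributed delay $\cdot$ Controller order $\cdot$ Inverse optimality

\section{Introduction}
The optimal feedback of a Linear-Quadratic (LQ) problem with state delay contains an integral over the last delay interval. Its kernel is determined by Riccati-type partial differential equations \cite{ross,ortega}. These equations become solvable when the state weights are chosen for that purpose \cite{uchida,kim}. Rodr\'iguez-Castro, Jim\'enez-Liz\'arraga, Ortega-Mart\'inez and Santos-S\'anchez \cite{source} carried this idea to two-player games. Each player solves an algebraic Riccati equation and obtains a kernel $He^{F(\theta+h)}G$, where $F$ has the same size $n$ as the plant. Stability has to be tested afterwards, and the resulting state weight is not nonnegative (see the Appendix). One may therefore ask whether better cross terms would give formulas of this size that work on every stabilizable plant.

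Exponential kernels are also classical in stabilization. Modal methods \cite{pandolfi,fiagbedzi} use one exponential for each unstable root, and the number of these roots is unbounded for fixed $n$. Finite spectrum assignment \cite{olbrot,watanabe,gluesing,loiseau} applies to spectrally controllable plants. In general it allows pointwise delays, longer memory and past values of the control. For nondegenerate single-input plants its exponents come from a determinant of degree at most $n(n-1)/2$ \cite{triggiani,olbrot}, so this number is implicit there as a sufficient one. No result seems to be available showing that so many exponentials are necessary when only stability is required.

With $m$ and $M$ as in the abstract, the contributions are the following:
\begin{enumerate}
\item A stabilizable plant is exhibited on which every stabilizing pair has order at least $M$ (Theorem \ref{lower}). It is built from copies of the scalar model used in \cite{source}, with different coefficients. For $m=1$ and $n\ge6$, strategies of order $n$ fail to stabilize an open set of stabilizable plants.
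\item On these plants, a player who has a positive index and commands all $m$ input directions needs order $M$ individually in any Nash equilibrium (Corollary \ref{each}).
\item Order $M$ stabilizes every stabilizable plant, with no genericity or controllability assumption (Theorem \ref{upper}).
\item If $0\le R_{i,-i}<2R_{-i,-i}$, every stabilizable plant admits positive indices with a Nash equilibrium of order at most $M+m-1$ (Theorem \ref{nash}). For $m=1$ this equals the lower bound.
\end{enumerate}
\textbf{Notation.} The opponent of player $i$ is $-i$, and $\ii$ is the imaginary unit. The open and closed right half-planes are $\Cp$ and $\Cb$. For a polynomial $P(s,z)$, degree means total degree, $\|P\|$ is the largest modulus of a coefficient, and $P[s]=P(s,e^{-sh})$. Zeros are counted with multiplicity. The letter $c$ denotes positive constants that may change from line to line.

\section{Preliminaries}
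The standard facts needed later are collected here.

\subsection{Stability of time-delay systems}
Consider
\begin{equation}\label{plant}
\dot x(t)=A_0x(t)+A_1x(t-h)+Bv(t),\qquad \Lambda(s,z)=sI-A_0-zA_1,
\end{equation}
with real matrices and $h>0$. The state $x_t=(x(t),x(t+\cdot))$ belongs to the Hilbert space $\R^n\times L^2([-h,0],\R^n)$, in which piecewise continuous histories are dense. The initial state is $\varphi$, and $\cB v=(Bv,0)$. Note that
\begin{equation}\label{norms}
\int_0^T\|x_t\|^2dt\le(1+h)\int_0^T|x(t)|^2dt+h\|\varphi\|^2 .
\end{equation}
A linear functional with kernel $K_1$, and its transform, are written
\[
K\varphi=K_0\varphi(0)+\int_{-h}^0K_1(\theta)\varphi(\theta)d\theta,\qquad
\hat K(s)=K_0+\int_{-h}^0K_1(\theta)e^{s\theta}d\theta .
\]

\begin{theorem}[\cite{hale,curtain}]\label{stab}
For \eqref{plant} with $v=Kx_t$, the following are equivalent: exponential stability; $\det(\Lambda[s]-B\hat K(s))\ne0$ on $\Cb$; and $\int_0^\infty\|x_t\|^2dt<\infty$ for every $\varphi$.
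\end{theorem}

The plant is \emph{stabilizable} if $\rank[\Lambda[s]\ \ B]=n$ on $\Cb$. This is necessary and sufficient for a stabilizing $K$ to exist \cite{pandolfi}.

\subsection{Functionals with a prescribed derivative}
\begin{theorem}[Lyapunov equation, see \cite{curtain}]\label{lyap}
Let $K$ be stabilizing, with closed-loop semigroup $\cT(t)$. Let $Q\ge0$ be bounded and $W=\int_0^\infty\cT(t)^*Q\cT(t)dt$. Along any solution of \eqref{plant} with $v\in L^2_{\rm loc}$, the function $\langle Wx_t,x_t\rangle$ is absolutely continuous and
\[
\tfrac{d}{dt}\langle Wx_t,x_t\rangle=-\langle Qx_t,x_t\rangle+2(v-Kx_t)^T\cB^*Wx_t .
\]
\end{theorem}

\subsection{Retarded polynomials}
A polynomial $P(s,z)$ of degree $d$ is called \emph{retarded} if the coefficient of $s^d$ is nonzero. Its factors are then retarded too. In any half-plane $\re s\ge-\eta$, the ratio $P[s]/s^d$ has a nonzero limit at infinity, so $P[s]$ has finitely many zeros there. If a retarded $P$ depends on $z$, then $P[s]$ has infinitely many zeros in $\mathbb C$, by Hadamard's factorization theorem.

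Rouch\'e's theorem is used in the following form. If $f,g$ are holomorphic near a closed half-plane, and $|g|<|f|$ on its boundary line and outside a compact subset, then $f$ and $f+g$ have equally many zeros in it.

\section{Problem statement}
The game of \cite{source} has the dynamics and indices
\begin{align}
\dot x(t)&=A_0x(t)+A_1x(t-h)+B_1u_1(t)+B_2u_2(t),\qquad x(t)\in\R^n,\label{game}\\
J_i&=\int_0^\infty\left\{q_i(x_t)+u_i^TR_{i,i}u_i+u_{-i}^TR_{i,-i}u_{-i}\right\}dt,\nonumber
\end{align}
where
\begin{equation}\label{q}
q_i(\varphi)=\varphi^T(0)\Phi_{i,0}\varphi(0)+2\varphi^T(0)\!\int_{-h}^0\!\Phi_{i,1}(\theta)\varphi(\theta)d\theta
+\int_{-h}^0\!\int_{-h}^0\!\varphi^T(\xi)\Phi_{i,2}(\xi,\theta)\varphi(\theta)d\xi d\theta
\end{equation}
with continuous $\Phi_{i,1},\Phi_{i,2}$. Throughout, $R_{i,i}>0$ and $R_{i,-i}\ge0$. The index $J_i$ is called \emph{positive} if $q_i(\varphi)\ge\varepsilon|\varphi(0)|^2$ for some $\varepsilon>0$ and all $\varphi$. The strategies are
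\begin{equation}\label{strat}
u_i(x_t)=\Gamma_{i,0}x(t)+\int_{-h}^0\Gamma_{i,1}(\theta)x(t+\theta)d\theta,
\end{equation}
with continuous kernels. A pair is \emph{admissible} if the closed loop is exponentially stable. An admissible pair is a \emph{Nash equilibrium} if, for every $\varphi$, neither player can lower its index by a change of strategy that keeps the pair admissible.

\begin{definition}
The \emph{order} of a kernel is the least $\nu\ge0$ for which it can be written as $He^{F(\theta+h)}G$ with real matrices and $F\in\R^{\nu\times\nu}$. It is infinite if no such $\nu$ exists. The order of a strategy is that of its kernel. The order of a pair is that of the two kernels stacked.
\end{definition}

The strategies of \cite{source} have order at most $n$ each, so the pair has order at most $2n$. For such kernels,
\begin{equation}\label{transf}
\int_{-h}^0He^{F(\theta+h)}Ge^{s\theta}d\theta=H(sI+F)^{-1}(e^{Fh}-e^{-sh}I)G .
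\end{equation}
From now on,
\[
m=\rank[B_1\ B_2],\qquad 1\le m<n,\qquad k=n-m,\qquad M=\frac{k(k+1)}2 .
\]
Write $B_i=BT_i$, where $B\in\R^{n\times m}$ and $[T_1\ T_2]$ both have rank $m$. Then \eqref{game} is \eqref{plant} with $v=T_1u_1+T_2u_2$.

\begin{problem}
Find the least order that suffices, on every stabilizable plant, for an admissible pair, and for a Nash equilibrium of some positive indices.
\end{problem}

\begin{remark}
As in \cite{kim,source}, the designer chooses the state weights \eqref{q}. The lower bounds therefore also apply when these weights are prescribed. The construction of equilibria does not.
\end{remark}

\section{Main theoretical results}
The argument has three steps:
\begin{enumerate}
\item Show that each of $M$ points where $[\Lambda(s,z)\ B]$ loses rank can cost one exponential, although none of them lies on the curve $z=e^{-sh}$.
\item Construct, for any stabilizable plant, an output of order at most $M$ with no zeros in $\Cb$.
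\item Build a nonnegative Bellman functional from this output and read off the indices.
\end{enumerate}
The first step rests on an estimate that is uniform in the coefficients and in the delay. It says that $P[s]$ can be small only near its zeros.

\begin{proposition}\label{jensen}
For every $N$ and every compact $\mathcal K\subset\Cp$ there is $c>0$ with the following property. If $h\ge1$, $P$ is retarded of degree at most $N$, and $\zeta_1,\dots,\zeta_r$ are the zeros of $P[s]$ in $\Cp$, then
\[
|P[s]|\ge c\,\|P\|\prod_{j=1}^r\left|\frac{s-\zeta_j}{s+\bar\zeta_j}\right|,\qquad s\in\mathcal K .
\]
\end{proposition}

\begin{proof}
Let $\|P\|=1$. Since $P[s]/(s+1)^{\deg P}$ is holomorphic near $\Cb$ and has a nonzero limit at infinity, the Poisson--Jensen formula holds:
\[
\log|P[s]|=\sum_j\log\left|\frac{s-\zeta_j}{s+\bar\zeta_j}\right|+\frac1\pi\int_\R\frac{\re s}{|s-\ii\omega|^2}\log|P[\ii\omega]|\,d\omega .
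\]
Put $\log^-t=\max(0,-\log t)$ and $U(\omega)=\log^-|P[\ii\omega]|$. It suffices to bound $\int U(\omega)(1+\omega^2)^{-1}d\omega$ in terms of $N$.

First, every nonzero complex polynomial $Q(\tau,z)$ of degree at most $N$ satisfies
\begin{equation}\label{local}
\int_0^1\log^-|Q(\tau,e^{-\ii\tau})|\,d\tau\le c_N+\log^-\|Q\| .
\end{equation}
By homogeneity and compactness it is enough to bound the integral for $Q$ near a given $Q_0\ne0$. The entire function $Q_0(\tau,e^{-\ii\tau})$ is not identically zero, so some circle around $[0,1]$ avoids its zeros. For $Q$ near $Q_0$, Rouch\'e's theorem and the minimum modulus principle express $Q(\tau,e^{-\ii\tau})$, inside the circle, as a monic polynomial of fixed degree times a function whose modulus is uniformly bounded below. Since $\int_0^1\log^-|\tau-a|d\tau\le2$ for all $a\in\mathbb C$, \eqref{local} follows.

Write $P=\sum_jP_j(s)z^j$ and fix $j$ with $\|P_j\|=1$. For $\omega\in\R$, apply \eqref{local} to $Q(\tau,z)=P(\ii\omega+\ii\tau/h,\,e^{-\ii\omega h}z)$. The coefficient of $z^j$ shows that $\|Q\|\ge|P_j(\ii\omega)|$, so
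\[
\int_0^1U(\omega+\tau/h)\,d\tau\le c_N+\log^-|P_j(\ii\omega)| .
\]
As $1+\omega^2\le3(1+(\omega+\tau/h)^2)$, integration in $\omega$ gives
\[
\int_\R\frac{U(\omega)}{1+\omega^2}d\omega\le3\int_\R\frac{c_N+\log^-|P_j(\ii\omega)|}{1+\omega^2}d\omega .
\]
Finally, if $P_j=b\prod_l(s-a_l)$, then $1\le|b|\prod_l(1+|a_l|)$. Hence
\[
\log^-|P_j(\ii\omega)|\le\sum_l\big(\log(2+|\omega|)+\log^-|\ii\omega-a_l|\big),
\]
and the last integral is bounded in terms of $N$.
\end{proof}

Let $p_1<\dots<p_{k+1}$ be the first $k+1$ primes. Their role is to make the $M$ products $p_jp_l$, $j<l$, distinct. For $\mu>0$ consider the plant
\begin{equation}\label{example}
\begin{aligned}
\dot x_j(t)&=-p_j^2x_j(t)-\mu p_jx_j(t-h)+v_1(t),&& j=1,\dots,k+1,\\
\dot x_{k+j}(t)&=v_j(t),&& j=2,\dots,m .
\end{aligned}
\end{equation}

\begin{theorem}\label{lower}
There are $\mu_0,h_0>0$, depending only on $n$ and $m$, such that for $\mu\ge\mu_0$ and $h\ge h_0$ the plant \eqref{example} is stabilizable and all its admissible pairs have order at least $M$. A plant with these two properties exists for any prescribed $h>0$ and any $B_1,B_2$ of joint rank $m$. If $m=1$, they hold on a nonempty open set of pairs $(A_0,A_1)$.
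\end{theorem}

\begin{proof}
Put $\Lambda_j=s+p_j^2+\mu p_jz$. A left null vector $\xi$ of $[\Lambda(s,z)\ B]$ is supported on the first $k+1$ coordinates, has sum zero, and satisfies $\xi_j\Lambda_j=0$. Thus the rank drops exactly where two of the $\Lambda_j$ vanish, that is, at the $M$ points
\[
s_{jl}=p_jp_l,\qquad z_{jl}=-(p_j+p_l)/\mu,\qquad j<l .
\]
Since $z_{jl}<0<e^{-s_{jl}h}$, the plant is stabilizable.

The rest of the argument uses only that the rank drops at points satisfying
\begin{equation}\label{near}
|s_{jl}-p_jp_l|<1/4,\qquad|z_{jl}|<\delta,\qquad\text{and that}\quad e^{-h}\le\delta,
\end{equation}
where $\delta\le1/e$ is to be chosen. Suppose an admissible pair has order $\nu<M$. Then $v=Kx_t$ with $K_1(\theta)=He^{F(\theta+h)}G$ and $F$ of size $\nu$. Define
\[
P(s,z)=\det\begin{bmatrix}\Lambda(s,z)-BK_0&-BH\\ (zI-e^{Fh})G&sI+F\end{bmatrix}.
\]
This polynomial is retarded of degree $n+\nu\le n+M$. By \eqref{transf},
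\[
P[s]=\det(sI+F)\det(\Lambda[s]-B\hat K(s)),
\]
so $P[s]$ has at most $\nu$ zeros in $\Cp$. The $M$ open discs of radius $1/4$ centered at the $s_{jl}$ are disjoint, hence one of them contains no zero. At its center $s$, each factor in Proposition \ref{jensen} is at least $1/(1+8\re s)$, because $|s+\bar\zeta|\le|s-\zeta|+2\re s$. Therefore
\[
|P[s_{jl}]|\ge c_1\|P\|\quad\text{for some }j<l .
\]
On the other hand, if $\xi\ne0$ annihilates $[\Lambda(s_{jl},z_{jl})\ B]$, then $(\xi,0)$ annihilates the matrix defining $P$. So $P(s_{jl},z_{jl})=0$ for every feedback, and
\[
|P[s_{jl}]|=|P(s_{jl},e^{-s_{jl}h})-P(s_{jl},z_{jl})|\le c_2\delta\|P\|\quad\text{for all }j<l .
\]
The constants $c_1,c_2>0$ depend only on $n$ and $m$. Any $\delta<c_1/c_2$ gives a contradiction, so one can take $\mu_0=2p_{k+1}/\delta$ and $h_0=\log(1/\delta)$.

A rescaling of time and of the inputs yields any prescribed $h$, and a change of coordinates yields any prescribed $B$. These operations preserve orders and stabilizability.

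Let $m=1$. At $(s_{jl},z_{jl})$, deleting row $l$ and columns $j,l$ from $[\Lambda\ B]$ leaves a nonsingular matrix. Its Schur complement is $(-\Lambda_j,\Lambda_l)$, whose Jacobian in $(s,z)$ is nonsingular. By the implicit function theorem, the points of rank loss persist and satisfy \eqref{near} after a small change of $(A_0,A_1)$. Stabilizability persists too, because in $\Cb$ it only needs checking on the compact set $|s|\le\|A_0\|+\|A_1\|$.
\end{proof}

\begin{remark}
The proof is the same for any number of players, and when the strategies also contain a term proportional to $x(t-h)$.
\end{remark}

One might hope that two players could divide the $M$ exponentials between them. When they share their input directions and have positive indices, the equilibrium condition excludes this. The reason is the gain margin of optimal regulators \cite{kalman}.

\begin{corollary}\label{each}
Consider a Nash equilibrium on any plant of Theorem \ref{lower}. If $J_i$ is positive and $\rank B_i=m$, then the strategy of player $i$ has order at least $M$.
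\end{corollary}

\begin{proof}
Let $u_i=\Gamma_ix_t$ and $v=Kx_t$ at the equilibrium. Let $W\ge0$ be given by Theorem \ref{lyap}, with $Q$ the whole closed-loop integrand of $J_i$, and put $N=R_{i,i}\Gamma_i+T_i^T\cB^*W$. For a functional $\Gamma$ with continuous kernel and small $|\tau|$, the deviation $\Gamma_i+\tau\Gamma$ is admissible. By Theorem \ref{lyap} it changes $J_i$ by
\[
\int_0^\infty\left\{2\tau(\Gamma x_t)^TNx_t+\tau^2(\Gamma x_t)^TR_{i,i}\Gamma x_t\right\}dt,
\]
evaluated on the perturbed solution. Dividing by $\tau$ and letting $\tau\to0^\pm$ gives $\int_0^\infty(\Gamma x_t)^TNx_tdt=0$ on the equilibrium solution. By density this holds for $\Gamma=N$. Hence $N\varphi=0$ for every $\varphi$, that is, $\Gamma_ix_t=-R_{i,i}^{-1}T_i^Ty$ with $y=\cB^*Wx_t$.

Now let player $i$ use $\gamma\Gamma_i$, $\gamma>0$, and let the opponent use $0$. Since $T_iR_{i,i}^{-1}T_i^T>0$,
\[
\tfrac d{dt}\langle Wx_t,x_t\rangle\le-\varepsilon|x(t)|^2-2\gamma y^TT_iR_{i,i}^{-1}T_i^Ty-2y^TKx_t\le-\varepsilon|x(t)|^2+\frac c\gamma\|x_t\|^2 .
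\]
By \eqref{norms} and Theorem \ref{stab}, this pair is admissible for large $\gamma$. Its order is that of $\Gamma_i$, and Theorem \ref{lower} applies.
\end{proof}

For the second step, choose coordinates and partition $\Lambda$ so that
\[
B=\stack{0}{I_m},\qquad\Lambda=\stack{L}{\ell},
\]
where $L$ has $k$ rows. Stabilizability means that $L[s]$ has rank $k$ on $\Cb$.

Consider first $m=1$. Let $a(s,z)$ be the last column of the adjugate of $\Lambda$. Then $La=0$, and $\xi a$ is the determinant of $L$ with the row $\xi$ appended. In particular, $L$ has rank $k$ exactly where $a\ne0$. Write $a=gw$, where $g$ is the greatest common divisor of the entries in $\R[s,z]$, and put
\[
\kappa=k-\deg g,\qquad d=\ell w .
\]
The entries of $w$ have degree at most $\kappa$. Since $gd=\det\Lambda$, one can scale $g$ so that $d$ is retarded of degree $\kappa+1$ with coefficient $1$ at $s^{\kappa+1}$.

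The next proposition eliminates $z$. Its proof contains Kronecker's lemma on singular pencils \cite[Ch.~XII]{gantmacher}. In the nondegenerate case $\chi$ is the determinant used in \cite{triggiani,olbrot}.

\begin{proposition}\label{elim}
For $m=1$ there are a real polynomial row $\rho(s)$ and a monic real polynomial $\chi(s)$ such that
\[
\rho(s)w(s,z)=\chi(s),\qquad\deg\chi\le\frac{\kappa(\kappa+1)}2,\qquad\deg\rho\le\frac{\kappa(\kappa-1)}2 .
\]
\end{proposition}

\begin{proof}
Write $L=L_0(s)-zL_1$ and $w=\sum_{j=0}^rw_j(s)z^j$ with $w_r\ne0$. Then $\deg w_j\le\kappa-j$, and $w_0\ne0$ by coprimeness. The matrix $L$ has rank $k$ over $\R(s,z)$. By Gauss's lemma, each of its null vectors over $\R(s)[z]$ is therefore a polynomial multiple of $w$.

Let $\mathcal V$ be the span of the $w_j$ over $\R(s)$, and let $b=\dim\mathcal V$. From $Lw=0$ one gets $L_0w_0=0$ and $L_1\mathcal V\subset L_0\mathcal V$, so $\dim L_0\mathcal V\le b-1$. The polynomials in $z$ of degree less than $b$ with coefficients in $\mathcal V$ form a space of dimension $b^2$. The matrix $L$ maps it into a space of dimension at most $(b-1)(b+1)$. Hence $L$ has a nonzero null vector of degree less than $b$ in $z$, and $r<b$. So $w_0,\dots,w_r$ are independent.

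Let $\chi$ be a nonzero maximal minor of $[w_0\cdots w_r]$, and let $\rho$ consist of the cofactors of its first column, padded with zeros. Then $\rho w_0=\chi$ and $\rho w_j=0$ for $j\ge1$. The degrees are at most $\sum_{j=0}^r(\kappa-j)$ and $\sum_{j=1}^r(\kappa-j)$. A scaling makes $\chi$ monic.
\end{proof}

Call a functional $C$, or one of its rows, \emph{compatible} if $C_1(-h)=C_0A_1$. This is the boundary condition $\Pi_{i,1}(-h)=\Pi_{i,0}A_1$ of the Riccati-type equations in \cite{source}.

\begin{proposition}\label{output}
For every stabilizable plant there is a functional $C$ with $m$ rows such that:
\begin{enumerate}[label=(\roman*)]
\item $C_0B$ is nonsingular;
\item $\det\stack{L[s]}{\hat C(s)}\ne0$ on $\Cb$;
\item the first row is compatible and has a kernel $He^{F(\theta+h)}G$ with $H\ne0$ and $F$ of size at most $M$, while the other rows have zero kernel.
\end{enumerate}
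\end{proposition}

\begin{proof}
Let first $m=1$, and put $\nu=\max\{1,\kappa(\kappa+1)/2\}\le M$. The plan is to find a polynomial row $Z$ of degree $\nu$ such that $(Zw)[s]$ has at most $\nu$ unstable zeros, and then to divide them out.

\emph{A target polynomial.} Choose $\eta>0$ so that $\chi$ has no zeros with $-\eta\le\re s<0$. Let $\Omega=\{\re s>-\eta\}$, and let $n_\chi$ be the number of zeros of $\chi$ in $\Omega$. Choose a monic real polynomial $\Theta$ of degree $r$, with $n_\Theta$ zeros in $\Cp$ and none on the imaginary axis, as follows.
\begin{itemize}
\item If $\kappa=0$, so that $\nu=1$, $\chi=1$ and $\rho$ is constant, take $\Theta=s-1$.
\item If $\kappa\ge1$ and $\deg\chi=\nu$, take $r=\kappa$ and $n_\Theta\in\{0,1\}$ with the parity of $\nu-n_\chi$.
\item If $\kappa\ge1$ and $\deg\chi<\nu$, take $r=\kappa+1$ and $n_\Theta\in\{1,2\}$ with the parity of $\nu-n_\chi$, and let the zeros sum to $0$. This is possible because $0<n_\Theta<r$; indeed, $n_\Theta=2$ forces $\nu\ge2$ and hence $\kappa\ge2$.
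\end{itemize}
For $\lambda>0$ put $\beta(s)=\lambda^r\Theta(s/\lambda)-s^r$, and let $j=\deg\chi+r-\kappa-1$. In the last two cases $\deg\beta\le\kappa-1$. In all cases,
\begin{equation}\label{count}
\nu-n_\chi-n_\Theta\in\{0,2,4,\dots\},\qquad0\le j\le\nu-1,\qquad\deg(\beta\rho)\le\nu-1 .
\end{equation}

\emph{Counting zeros.} Consider
\[
f_0(s)=s^jd[s]+\beta\chi=\chi(s)\lambda^r\Theta(s/\lambda)+\big(s^jd[s]-s^r\chi(s)\big).
\]
The last term is independent of $\lambda$ and is $O((1+|s|)^{\deg\chi+r-1})$ on $\overline\Omega$. On $\partial\Omega$, for large $\lambda$, the first term has modulus at least $c(1+|s|)^{\deg\chi}(\lambda+|s|)^r$. Fix $\lambda$ so large that, by Rouch\'e's theorem, $f_0$ has $n_\chi+n_\Theta$ zeros in $\Omega$ and none on $\partial\Omega$.

Let $\psi=s^j(1+\epsilon s)^{\nu-1-j}$ with $\epsilon>0$, and $f_1=\psi\,d[s]+\beta\chi$. Then
\[
(1+\epsilon s)^{j+1-\nu}f_1=f_0+\big((1+\epsilon s)^{j+1-\nu}-1\big)\beta\chi .
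\]
As $\epsilon\to0$, the factor multiplying $\beta\chi$ stays bounded on $\overline\Omega$ and tends to zero on compact sets. Also $\beta\chi/f_0\to0$ at infinity. Fix $\epsilon$ so small that $f_1$ has the same zero count as $f_0$.

For a constant real row $\xi$, put
\[
Z=\psi\ell+\beta\rho+\xi,\qquad f(s)=(Zw)[s]=f_1(s)+\xi w[s].
\]
The polynomial $Zw$ is retarded of degree $\nu+\kappa$, and for small $\xi$ the zero count is again unchanged. Choose such a $\xi$ outside countably many proper affine subspaces, so that $f(s)\ne0$ whenever $g[s]=0\ne w[s]$, and so that $Zw$ depends on $z$ if $w$ does.

\emph{Selecting $\nu$ zeros.} Call a zero of $f$ \emph{good} if $a[s]\ne0$ there. At any other zero $w[s]=0$, so it is a zero of $\chi$. It is not in $\Cb$, by stabilizability, and so it is not in $\Omega$. Thus all zeros in $\Omega$ are good, and only finitely many zeros are not.

If $Zw$ depends on $z$, then $f$ has infinitely many zeros. Otherwise $w$ depends on $s$ alone and never vanishes, so all $\nu+\kappa$ zeros of the polynomial $f$ are good. In both cases there are at least $\nu$ good zeros, placed symmetrically about the real axis. By \eqref{count}, the zeros in $\Omega$ can be completed, by conjugate pairs or pairs of real zeros, to exactly $\nu$ good zeros. Let $\sigma$ be the monic real polynomial with these zeros. Then $f/\sigma$ is entire and has no zeros in $\Cb$.

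\emph{Division.} Near a zero $s_0$ of $\sigma$, complete the rows of $L[s]$ to a basis with a constant row $b$, so that $b\,a[s_0]\ne0$. Write $Z[s]=\phi_0(s)L[s]+\phi_1(s)b$ with holomorphic $\phi_0,\phi_1$. Multiplying by $w[s]$ shows that $\phi_1/\sigma$ is holomorphic at $s_0$. Hermite interpolation of the $\phi_0$ at the zeros of $\sigma$ now gives a polynomial row $\phi$ of degree less than $\nu$ such that $(Z-\phi L)[s]/\sigma(s)$ is entire. Taking real parts of its coefficients, $\phi$ may be assumed real.

With $\alpha=(-\phi,\psi)$ one has $Z-\phi L=\alpha\Lambda+\beta\rho+\xi$. The strictly proper row $\alpha/\sigma$ has a real realization $H(sI+F)^{-1}G_0$ with $F$ of size $\nu$. Here $HG_0$ is the coefficient of $s^{\nu-1}$ in $\alpha$, so its last entry is nonzero. Define
\begin{equation}\label{C}
C\varphi=HG_0\varphi(0)+\int_{-h}^0He^{F(\theta+h)}G_0A_1\varphi(\theta)d\theta .
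\end{equation}
Properties (i) and (iii) hold. By \eqref{transf}, the terms in $e^{-sh}$ cancel in $\hat C-(Z-\phi L)[s]/\sigma$. This difference is rational and entire, and it vanishes at infinity by \eqref{count}. So it is zero. The determinant in (ii) is therefore $\hat C(s)a[s]=g[s]f(s)/\sigma(s)$. It has no zeros in $\Cb$, since $a[s]\ne0$ there.

\emph{Induction on $m$.} Let $m\ge2$. Let $L'$ consist of the first $k$ columns of $L$, and $L''$ of these and the last column. The retarded polynomial $\det L'$ gives a finite set $E_1\subset\Cb$ on which $L'[s]$ is singular. Choose a real row $b''$ of length $k+1$, with nonzero last entry, outside the row space of $L''[s]$ for all $s\in E_1$. The determinant of $L''$ with $b''$ appended is retarded, so it vanishes on a finite set $E_2\subset\Cb$.

Complete $b''$ to a real row $b$ of length $n$ by inserting entries in positions $k+1,\dots,n-1$. If $b$ lies in the row space of $L[s]$ for some $s\in\Cb$, then $s\in E_2\setminus E_1$, and $b$ is determined by $s$ and its own first $k$ entries. So some completion avoids all these row spaces.

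Take $bx$ as the new last coordinate. This preserves the range of $B$, and the first $n-1$ columns of the new $L[s]$ have rank $k$ on $\Cb$. Hence the leading $(n-1)\times(n-1)$ blocks of $A_0,A_1$ define a stabilizable plant with $m-1$ inputs and the same $k$. Extend its functional by a zero column and by the row $\varphi\mapsto\varphi_n(0)$. Then (i) and (ii) hold, and the first row is compatible except possibly in the last column. Since $H\ne0$, the last column of $G$ can be chosen to repair this. The determinant in (ii) does not change, because its last row is $(0,\dots,0,1)$.
\end{proof}

The usual high-gain argument now shows that Theorem \ref{lower} is exact.

\begin{theorem}\label{upper}
Every stabilizable plant \eqref{game} has an admissible pair of order at most $M$.
\end{theorem}

\begin{proof}
Take $C$ from Proposition \ref{output} and multiply it on the left by $(C_0B)^{-1}$, so that $C_0B=I$. On $\Cb$ define
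\[
Y(s)=\stack{L[s]}{\hat C(s)}^{-1}\stack{0}{I}.
\]
There $L[s]/s=[I\ 0]+O(1/|s|)$ and $\hat C=C_0+O(1/|s|)$. So $Y$ is bounded, $Y=B+O(1/|s|)$, and $\ell[s]Y(s)-sI$ is bounded. For any $m\times n$ matrix $X$,
\begin{equation}\label{factor}
\det\stack{L[s]}{X}=\det\stack{L[s]}{\hat C(s)}\det(XY(s)).
\end{equation}
The characteristic function for $v=-\gamma Cx_t$ corresponds to $X=\ell[s]+\gamma\hat C$. Then $XY$ differs from $(s+\gamma)I$ by a bounded matrix independent of $\gamma$, so it is nonsingular on $\Cb$ for large $\gamma$. A right inverse of $[T_1\ T_2]$ distributes $v$ between the players without raising the order.
\end{proof}

The third step follows the route from minimum phase to passivity and inverse optimality, which is standard without delay \cite{sepulchre}. The difficulty here is to obtain a positive weight of the form \eqref{q}, which has no term $\int|\varphi(\theta)|^2d\theta$.

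\begin{theorem}\label{nash}
Let the plant \eqref{game} be stabilizable, and let $0\le R_{i,-i}<2R_{-i,-i}$ for $i=1,2$. There is a functional $C$ of order at most $M+m-1$ such that, for every sufficiently large $\gamma$, the pair
\begin{equation}\label{ustar}
u_i^*(x_t)=-\gamma R_{i,i}^{-1}T_i^TCx_t,\qquad i=1,2,
\end{equation}
is admissible and is a Nash equilibrium for some positive indices with these control weights.
\end{theorem}

\begin{proof}
\emph{An auxiliary closed loop.} Start with the normalized $C$ of the preceding proof. The matrix $\Delta=C_0A_1-C_1(-h)$ has rank at most $m-1$. Add $e^{-\lambda(\theta+h)}\Delta$ to the kernel. This makes $C$ compatible, raises its order by at most $m-1$, and changes $\hat C$ by $O(1/\lambda)$ uniformly on $\Cb$. By \eqref{factor}, property (ii) survives for large $\lambda$.

Put $y=Cx_t$. By compatibility the terms in $x(t-h)$ cancel in $\dot y$, so
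\[
\dot y=Dx_t+v,\qquad D\varphi=(C_0A_0+C_1(0))\varphi(0)-\int_{-h}^0C_1'(\theta)\varphi(\theta)d\theta .
\]
Integration by parts gives $\hat D=s\hat C-C_0\Lambda[s]$. Let $K=-D-C$. The first $k$ rows of $\Lambda[s]-B\hat K$ are $L[s]$, and $C_0(\Lambda[s]-B\hat K)=(s+1)\hat C$. By (ii), $K$ is stabilizing. Let $\cT(t)$ be its semigroup.

\emph{A weight of the required form.} Define $\cE\varphi\in\R^n\times\R^n\times L^2$ by
\[
\cE\varphi=\Big(\varphi(0),\ \int_{-h}^0\varphi,\ \tau\mapsto\int_\tau^0\varphi\Big).
\]
Then $\|\cE\varphi\|^2$ has the form \eqref{q}, with matrices $I$, $0$ and $(1+h+\min(\xi,\theta))I$. Call a functional $N$ \emph{regular} if $|N\varphi|\le c\|\cE\varphi\|$. Functionals with $C^1$ kernels, such as $C$ and $D$, are regular by integration by parts. A regular functional factors boundedly through $\cE$, so its kernel is continuous by the Riesz representation theorem.

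Let $W$ be given by Theorem \ref{lyap} for $K$ and $Q=\cE^*\cE$. It satisfies
\begin{equation}\label{Wbound}
\langle W\varphi,\varphi\rangle=\int_0^\infty\|\cE\cT(t)\varphi\|^2dt\le c\|\cE\varphi\|^2 .
\end{equation}
To see this, write the auxiliary closed loop as $\dot x=\mathcal Lx_t$, and put $X(t)=\int_0^tx$ for $t\ge-h$. Integration gives
\[
x(t)=\dot X(t)=\mathcal LX_t+\big(\varphi(0)-\mathcal LX_0\big),\qquad t\ge0 .
\]
Both $\|X_0\|$ and the constant forcing term are at most $c\|\cE\varphi\|$. The same bound follows for $\sup_{0\le t\le h}\|X_t\|$, and then, from the last display, for $\|x\|_{L^2(0,h)}$ and $|x(h)|$. Since $\cE x_t=(x(t),X(t)-X(t-h),X(t)-X(t+\cdot))$, this bounds the part of \eqref{Wbound} over $[0,h]$. It also gives $\|x_h\|\le c\|\cE\varphi\|$, and exponential stability bounds the rest.

\emph{The Bellman functional.} Put $E=\cB^*W$, $S=\cB^*W\cB$ and $\Psi(t)=\cE\cT(t)\cB$. Each column of $\Psi$ is $\cE x_t$ for a solution with zero history. It is absolutely continuous for $t\ge0$, with derivative $(\dot x(t),x(t)-x(t-h),x(t)-x(t+\cdot))$. Thus $\Psi$ and $\dot\Psi$ are square integrable. Differentiating
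\[
E\cT(t)\varphi=\int_t^\infty\Psi(\tau-t)^*\cE\cT(\tau)\varphi\,d\tau
\]
gives $\frac d{dt}E\cT(t)\varphi=E'\cT(t)\varphi$, where
\[
E'\varphi=-\Psi(0)^*\cE\varphi-\int_0^\infty\dot\Psi(\tau)^*\cE\cT(\tau)\varphi\,d\tau .
\]
By \eqref{Wbound} and the Cauchy--Schwarz inequality, $E$ and $E'$ are regular.

For an arbitrary input put $\tilde v=v-Kx_t=v+Dx_t+y$. Theorem \ref{lyap} and variation of constants give
\[
\tfrac d{dt}\langle Wx_t,x_t\rangle=-\|\cE x_t\|^2+2\tilde v^TEx_t,\qquad
\tfrac d{dt}Ex_t=E'x_t+S\tilde v,\qquad\dot y=\tilde v-y .
\]
Define the nonnegative functional
\[
V(x_t)=\langle W(x_t-\cB y),x_t-\cB y\rangle+|y|^2=\langle Wx_t,x_t\rangle-2y^TEx_t+y^T(S+I)y .
\]
The three derivatives combine to
\begin{equation}\label{Vdot}
\dot V=-\|\cE x_t\|^2+2y^T(v+Nx_t),\qquad N=E-E'+D-SC,
\end{equation}
and $N$ is regular.

\emph{The indices.} Write $j=-i$ and set
\begin{align*}
\Sigma_i&=T_iR_{i,i}^{-1}T_i^T+T_jR_{j,j}^{-1}(2R_{j,j}-R_{i,j})R_{j,j}^{-1}T_j^T,\\
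q_i(\varphi)&=\gamma\|\cE\varphi\|^2-2\gamma(C\varphi)^TN\varphi+\gamma^2(C\varphi)^T\Sigma_iC\varphi .
\end{align*}
All kernels are continuous, so $q_i$ has the form \eqref{q}. Since $[T_1\ T_2]$ has full row rank, $\Sigma_i>0$. Regularity gives $2|C\varphi||N\varphi|\le\frac12\|\cE\varphi\|^2+c|C\varphi|^2$. Hence $q_i(\varphi)\ge\frac\gamma2\|\cE\varphi\|^2\ge\frac\gamma2|\varphi(0)|^2$ for large $\gamma$, and both indices are positive.

If $u_j=u_j^*$ and $u_i$ is arbitrary, \eqref{Vdot} yields the Bellman identity
\[
\gamma\dot V+q_i(x_t)+u_i^TR_{i,i}u_i+u_j^TR_{i,j}u_j=(u_i-u_i^*)^TR_{i,i}(u_i-u_i^*).
\]
For $u_i=u_i^*$ it gives $\int_0^\infty|x|^2dt\le2V(\varphi)$. So \eqref{ustar} is admissible, by \eqref{norms} and Theorem \ref{stab}. For any admissible deviation $V(x_t)\to0$. Integration then gives $J_i\ge\gamma V(\varphi)$, with equality for $u_i=u_i^*$.
\end{proof}

\section{Results for a shared input direction}
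The two heaters in \cite{source} act on one scalar equation with a delayed term. For $m=1$, the plant \eqref{example} consists of $n$ equations of that form, driven by the same two inputs. Its coefficients are chosen for the proof and do not come from a physical device. In this case the bounds for equilibria coincide.

\begin{corollary}
Fix $h>0$, $n\ge2$, nonzero $B_1,B_2$ of joint rank one, and weights with $0\le R_{i,-i}<2R_{-i,-i}$. The least $\nu$ such that every stabilizable plant admits positive indices and a Nash equilibrium with both strategies of order at most $\nu$ is $n(n-1)/2$. In particular, order $n$ suffices exactly when $n\le3$. For $n\ge6$ there is a nonempty open set of stabilizable plants on which no pair of strategies of order at most $n$ is admissible.
\end{corollary}

\begin{proof}
Combine Corollary \ref{each} and Theorem \ref{nash}. The last statement follows from Theorem \ref{lower}, since $n(n-1)/2>2n$ for $n\ge6$.
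\end{proof}

For \eqref{example} with $m=1$, a stabilizing feedback of order $M$ can be written by hand. In the original coordinates, $a=\operatorname{adj}(\Lambda)B$ has the entries $a_j=\prod_{r\ne j}\Lambda_r$. For $j<l$ let
\[
Y_{jl}\varphi=\varphi_j(0)-\varphi_l(0)-\mu\int_{-h}^0e^{-p_jp_l(\theta+h)}\big(p_j\varphi_j(\theta)-p_l\varphi_l(\theta)\big)d\theta .
\]
From \eqref{transf} and $p_j\Lambda_l-p_l\Lambda_j=(p_j-p_l)(s-p_jp_l)$ one obtains
\[
\hat Y_{jl}(s)a[s]=(p_l-p_j)\big(p_j+p_l+\mu e^{-p_jp_lh}\big)\prod_{r\ne j,l}\Lambda_r[s].
\]
The $M$ products $\prod_{r\ne j,l}\Lambda_r$ and the $n$ polynomials $a_j$ are linearly independent. This is seen by evaluating a vanishing combination first at the points $(s_{jl},z_{jl})$ and then on the lines $\Lambda_j=0$. As $M+n=n(n+1)/2$, they form a basis of the polynomials in $(s,z)$ of degree less than $n$. So some real combination $C$ of the $\varphi_j(0)$ and the $Y_{jl}\varphi$ satisfies $\hat C(s)a[s]=(s+1)^{n-1}$. The feedback $v=-\gamma Cx_t$ has the characteristic function
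\[
\prod_{j=1}^n\big(s+p_j^2+\mu p_je^{-sh}\big)+\gamma(s+1)^{n-1},
\]
which has no zeros in $\Cb$ for large $\gamma$. It uses one exponential for each pair of states. For $\mu\ge\mu_0$ and $h\ge h_0$, Theorem \ref{lower} shows that no feedback of lower order stabilizes this plant.

\begin{remark}
For $m\ge2$ the worst-case order of an admissible pair is still exactly $M$. The worst-case order of an equilibrium pair is only located between $M$ and $M+m-1$, and the lower bound is not claimed on an open set of plants.
\end{remark}

\section*{Appendix: Sign of the decoupling weights}
The weights of Theorem \ref{nash} cannot be replaced by those of \cite{source}, because the latter take negative values whenever $A_1\ne0$. In that construction, $\Pi_{j,0}>0$ is the stabilizing solution of an algebraic Riccati equation, so $F_j=A_0^T-\Pi_{j,0}B_jR_{j,j}^{-1}B_j^T$ is Hurwitz. With the factors ordered as the boundary condition requires,
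\[
\Pi_{j,1}(\theta)=e^{F_j(\theta+h)}\Pi_{j,0}A_1,\qquad
\Pi_{i,2}(0,\theta)=A_1^T\Pi_{i,0}e^{-F_i^T\theta}A_1 .
\]
On the histories with $\int_{-h}^0\Pi_{j,1}(\theta)\varphi(\theta)d\theta=0$ for $j=1,2$, the weight of \cite{source} reduces to
\[
q_i(\varphi)=\varphi^T(0)\Phi_{i,0}\varphi(0)-2\varphi^T(0)\int_{-h}^0\Pi_{i,2}(0,\theta)\varphi(\theta)d\theta .
\]
The value $\varphi(0)$ can be chosen independently of the rest of the history. So if $q_i\ge0$, the last integral vanishes on all these histories. The rows of $\Pi_{i,2}(0,\cdot)$ are then linear combinations of the rows of $\Pi_{1,1}$ and $\Pi_{2,1}$. The exponents of the former have positive real part and those of the latter have negative real part. Hence $\Pi_{i,2}(0,\cdot)=0$. At $\theta=0$ this reads $A_1^T\Pi_{i,0}A_1=0$, so $A_1=0$. This conclusion concerns the sign of the weight $q_i$, not that of the integral $J_i$.

\end{document}
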